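# CrossExamine: The Cubic Cost of Conditional Effects in Generative Predicate Invention

Claude

*Autonomous unpublished manuscript*

## Abstract

A robot can learn a planning model of its black-box skills by showing a foundation model two executions and asking for a predicate that explains their difference. Many answers are spurious, and it has been unclear how many plans must fail before the process converges. We answer this question when each answer is a list of $L$ candidates, only one of which need be right. Suppose the hidden model has $m$ lifted operators with at most $k$ preconditions each, and let $B=\binom{k+L}{k}$. The robot starts with no predicates and one example execution of each operator. Without conditional effects, the optimal number of failed plans is exactly $m(B-1)$. With conditional effects and operators of bounded arity, it is $(mB)^3$, up to a fixed polynomial in $k+L$. If some outcomes are never exemplified, it is exponential in $m$, already for $L=2$. Our upper bounds do not depend on the number of objects, the plan length, or the number of predicates the foundation model can express.

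## 1 Introduction

A robot that fails to pour tea can ask a foundation model (FM) how this attempt differed from a successful one. The FM may suggest that *the teapot was not held* and that *the mug was on the left*. The first suggestion is a real precondition. Trusting the second would make the robot reject feasible tasks, and so never collect the evidence that corrects it. Conditional effects make matters worse. Suppose a skill reports success, but an invented predicate does not change as predicted. Either the skill took another branch, or the predicate is spurious. Explaining the surprise produces further predicates, each open to the same doubt.

Yang et al. (2025) call this way of acquiring symbols *generative predicate invention*. Their system, SkillWrapper, drives it with contrastive pairs of executions. Their goal is a model that solves every feasible task in unseen scenes. Their analysis assumes that invention has resolved all contrastive pairs, and it bounds one-step error under the data-collection policy, with a sample size exponential in the number of objects. This leaves open whether invention with a fallible FM must converge, and how many plans fail along the way.

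We settle both questions for an FM that places one right answer among $L$ guesses. The other guesses may be adversarial, and the right one may be reworded every time. Table 1 gives the results. There $r$ bounds the number of operator parameters that are not skill arguments, and $B'=\binom{k+L-6}{L-1}$. The ratio $B/B'$ is at most $(k+L)^6$, and it is bounded when $k$ and $L$ are of the same order.

| Domain | Upper bound | Lower bound | Order in $m$ |
|---|---|---|---|
| No conditional effects | $m(B-1)$ | $m(B-1)$ | $\Theta(m)$ |
| Conditional effects, all demonstrated | $8L^2(r+1)^r(mB)^3$ | $(\lfloor\frac{m-2}{4}\rfloor B')^3-1$ | $\Theta(m^3)$ |
| Some outcomes not demonstrated | $L+L^2+\dots+L^{mk}$ | $2^{\lfloor (m+1)/6\rfloor}-1$ | $2^{\Theta(m)}$ |

*Table 1: Lifetime mistakes over any sequence of tasks and scenes. The last two lower bounds are stated for $k\ge5$ and $L\ge2$, and the last column fixes $k,L,r$. For randomized learners, halve the lower bounds.*

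Our contributions are: *1)* CrossExamine, a learner for skills with conditional effects that never rejects a solvable task and has a cubic lifetime bound on failed plans; *2)* lower bounds showing that the exponent three is optimal, together with the linear and exponential cases on either side; and *3)* a set-pair inequality that handles predicates whose synonymy is only gradually revealed.

## 2 Formal Framework

We use the deterministic, fully observed setting of Yang et al. (2025), and add explicit assumptions on the initial data and on the FM. Throughout, $m,k,L\ge1$.

**Environment.** Each state belongs to a scene with finitely many typed objects. Executing a skill instance produces a new state and a success flag. A *predicate* is a named Boolean classifier of a state and a tuple of objects. The robot can evaluate any predicate that has been named to it on any state it has stored. There may be infinitely many predicates.

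**Hidden model.** Some predicates are *real*. The others are *spurious* and may behave arbitrarily. There are at most $m$ operators. An operator $a$ has:

- a skill;
- typed parameters, consisting of the skill's arguments and at most $r$ others;
- a set $\mathrm{Pre}_a$ of at most $k$ literals, and disjoint add and delete sets, all formed from real predicates and these parameters.

Binding the parameters to distinct objects gives a *ground operator* $\underline a$. It *applies* in the states where its preconditions hold. Distinct ground operators of the same skill instance are *rivals*. As in SkillWrapper, rivals represent conditional effects.

> **(A1)** A skill instance succeeds exactly when one of its ground operators applies. The real atoms then change by that operator's effects. Rivals that apply in the same state have the same add and delete sets.

The robot is not told which ground operator applied.

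**Demonstrations and predictions.** A *demonstration* of $a$ consists of a binding and one transition in which that grounding applies, with its add atoms initially false and its delete atoms initially true.

> **(A2)** The robot starts with one demonstration of each operator.

For any predicate, real or not, the robot can list the atoms over the bound objects that change in the demonstration, and replace objects by parameters. These are the *demonstrated effects*. To *predict* a predicate along a sequence of ground operators, it evaluates the predicate in the initial state and applies the demonstrated effects. For real predicates these are the true effects, which gives:

**Fact 1.** *If the ground operators of a sequence apply one after another, every real predicate is predicted exactly.*

**Foundation model.** Two literals over the parameters of $a$ are *synonyms* if they agree under every binding in every state. A *reason for $a$* is a literal with a real predicate that is a synonym of a member of $\mathrm{Pre}_a$. There may be infinitely many reasons, but they form at most $k$ synonym classes. The query $\mathrm{Ask}(\underline a,s)$ contrasts an observed state $s$ with the first state of the demonstration of $a$.

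> **(A3)** $\mathrm{Ask}(\underline a,s)$ returns at most $L$ literals over the parameters of $a$, each true in the demonstration and false at $(\underline a,s)$. If $\underline a$ does not apply in $s$, at least one is a reason for $a$.

When $\underline a$ does apply, the whole list may be spurious. The FM therefore cannot serve as a test of applicability.

**Planning problems.** A *task* consists of an initial state in any scene and a finite set of skill sequences, called endings. A solution is a sequence of successful executions that finishes with an ending. Goal conditions are expressed by effect-free test skills in the endings, so no goal predicates are supplied.

**Problem statement.** In each round an adversary poses a task. The robot may execute skills and query the FM adaptively. The round ends when a skill fails, the task is solved, or the robot answers "impossible". The round is a *mistake* if a skill fails or a solvable task is called impossible. A learner is *complete* if it never makes the second kind of mistake. Given $k$, we want to minimize the total number of mistakes.

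## 3 Method

CrossExamine repeats three steps: *1)* it plans under any hypothesis that survives the evidence, *2)* it invents predicates at the first surprise of a failed plan, and *3)* it admits some of them to its vocabulary. It changes its records only after a failed plan. All records start empty.

### 3.1 Optimistic Data Collection

For each operator $a$, the learner keeps a *vocabulary* $V_a$ of literals and a set $X_a$ of *probes* $(\underline a,s)$. Write $\ell\approx\ell'$ if two literals of $a$ agree on every probe in $X_a$. This relation always holds between synonyms, and it only becomes finer over time. A set $T$ *meets* a set $S$ if $t\approx\ell$ for some $t\in T$ and $\ell\in S$.

A *hypothesis* $H=(T_a)_a$ chooses preconditions $T_a\subseteq V_a$ with $|T_a|\le k$. With the demonstrated effects, it is an ordinary lifted planning model. It *uses* the predicates that occur in its literals, and also a formal symbol $\top$.

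Evidence is stored as *rules* $(p,a,S)$. A hypothesis *obeys* this rule if it does not use $p$, or if $T_a$ meets $S$.

1. **Plan.** Find a hypothesis $H$ that obeys all rules and has a plan for the task. If there is none, answer "impossible". Otherwise execute the plan, and end the round if it succeeds.
2. **Locate.** Find the first step at which the skill fails, or succeeds but leaves a predicate used by $H$ mispredicted. Put $p=\top$ in the first case, and let $p$ be such a predicate in the second. Let $\underline a$ be the planned ground operator and $s$ the state before the step.

All predicates used by $H$ were predicted correctly up to $s$. Hence every literal of $T_a$ is true at $(\underline a,s)$.

### 3.2 Predicate Invention

Let $K_a$ be the union of $V_a$ and the lists in all rules for $a$.

3. **Probe.** Add $(\underline a,s)$ to $X_a$. If this separates two previously equivalent literals of $K_a$, call the round a *split* and go to step 6.
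4. **Blame.** Put $S=\mathrm{Ask}(\underline a,s)$ and add the rule $(p,a,S)$. If $p=\top$, add $S$ to $V_a$.
5. **Cross-examine.** If $p\ne\top$, then for each rival $\underline b$ of $\underline a$, add $(\underline b,s)$ to $X_b$ and store the *pair* $(S,\mathrm{Ask}(\underline b,s))$.

Step 5 stops the regress described in the introduction. A list prompted by a doubtful predicate may contain nothing real. Two rivals with different effects, however, cannot both apply. One of their two lists therefore contains a reason, whatever prompted the queries.

### 3.3 Vocabulary Selection

The *kind* of a stored pair records $a$, $b$, and which parameters of $\underline a$ and $\underline b$ are bound to the same object. There are at most $\rho=m^2(r+1)^r$ kinds. Say that $(T,T')$ *covers* $(S,S')$ if $T$ meets $S$ or $T'$ meets $S'$. Pairs start as *pending* and may later be *adopted*.

6. **Adopt.** Look for a pending pair $(S,S')$, with operators $a,b$, and sets $T\subseteq V_a$, $T'\subseteq V_b$ of size at most $k$, such that $(T,T')$ covers all adopted pairs of the same kind but does not cover $(S,S')$. Adopt that pair, adding $S$ to $V_a$ and $S'$ to $V_b$. Repeat until no such pair exists.

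### 3.4 Theoretical Analysis

Full proofs are in Appendices B and C. The polynomial upper bounds rest on the following inequality.

**Lemma 1 (Set pairs under refinement).** *Let $\approx_1,\dots,\approx_M$ be equivalence relations on a set, each refining the previous one. For $j\le M$ and $h\le d$, let $T_j^h$ and $S_j^h$ be subsets of sizes at most $k$ and $L$. Suppose that, for each $j$ and with respect to $\approx_j$:*

*(i) $T_j^h$ meets $S_j^h$ for no $h$;*

*(ii) for every $i<j$, $T_j^h$ meets $S_i^h$ for some $h$.*

*Then $M\le B^d$.*

*Proof sketch.* Encode each element as a polynomial, so that elements separated later agree to much higher order. A matrix of resultants then has rank at most $B^d$, while its diagonal gives the unique lowest-order term of its determinant. ∎

**Theorem 1 (Conditional effects).** *Under (A1)–(A3), CrossExamine is complete and makes at most $8L^2(r+1)^r(mB)^3$ mistakes on any sequence of tasks.*

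*Proof sketch.* Lemma 1 with $d=2$ bounds the vocabulary by $O(L\rho B^2)$. With $d=1$, it bounds the number of rules for each predicate and operator by $B$. Step 6 ensures that the reasons already in the vocabulary form a hypothesis obeying every rule. That hypothesis permits every true solution. ∎

Two simpler learners, given in Appendix A, handle the neighboring cases.

**Theorem 2 (No conditional effects).** *Under (A1)–(A3), if there are no rivals, a complete learner makes at most $m(B-1)$ mistakes.*

**Theorem 3 (Missing demonstrations).** *Suppose only some operators are demonstrated, and only these can be queried. Call a task solvable if these operators solve it. Then a complete learner makes at most $L+L^2+\dots+L^{mk}$ mistakes.*

Let $M$ be the bound in any of these three theorems.

**Corollary 1 (Errors).** *Suppose that in at most $E$ rounds the FM's lists, the predicate evaluations and the success flags are arbitrarily wrong. A learner given $E$ and $M$ makes at most $(E+1)M+2E$ mistakes.*

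**Corollary 2 (Unseen tasks and scenes).** *From at most $(M+1)\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ independent tasks from any distribution, one obtains a fixed planner that rejects no solvable task in any scene. With probability at least $1-\delta$, its plan for a new task from that distribution fails with probability at most $\epsilon$.*

## 4 Hard Domains

The following lower bounds use only solvable tasks. They hold for learners that need not be complete, with unlimited computation and unlimited FM queries.

**Theorem 4.** *Every deterministic learner can be forced to make at least*

*(a) $m(B-1)$ mistakes in the setting of Theorem 2;*

*(b) $(\lfloor (m-2)/4\rfloor B')^3-1$ mistakes in the setting of Theorem 1, for $m\ge6$, $k\ge5$ and $L\ge2$, even with three skills and $r=0$;*

*(c) $2^{\lfloor(m+1)/6\rfloor}-1$ mistakes in the setting of Theorem 3, for $k\ge4$ and $L\ge2$.*

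*Every randomized learner can be forced to make half as many in expectation.*

*Proof sketch.* For (a), each skill is a lock that accepts one of $B$ keys, and the FM lists the $L$ features that the tried key lacks. For (b), three locks are chained, and the first two report success whether or not they open. The real effects of opening them are either already true or imitated by spurious predicates, unless all three keys are right. The three searches therefore multiply. For (c), undemonstrated outcomes allow a chain of any length. ∎

**Discussion.** For $L=1$, Theorems 3 and 4(a) show that the deterministic optimum is $mk$ in all three settings. The jump from linear to cubic thus needs both conditional effects and spurious suggestions. Theorem 1 shows that once every outcome is demonstrated, no construction can multiply in the cost of a fourth lock.

## 5 Related Work

**Learning abstractions.** Konidaris et al. (2018) characterize symbols that suffice for planning with given skills. Silver et al. (2023), Liang et al. (2025) and Athalye et al. (2026) search over candidate predicates. The closest work is Yang et al. (2025), from which we take contrastive invention, effects read from lifted state changes, and the use of several operators per skill. Ajith and Chamzas (2026) prove that their propositional models agree with a fixed learned transition graph. None of these works bounds the number of failed plans under spurious suggestions.

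**Action models.** Juba et al. (2021), Mordoch et al. (2024) and Jewett et al. (2026) learn over a given vocabulary, the last two with conditional effects. Gösgens et al. (2025) recover STRIPS predicates from action traces. Our loop is a form of counterexample-guided abstraction refinement (Clarke et al., 2000), in which Chaki et al. (2003) select small subsets of candidate predicates.

**Learning from explanations.** In discriminative feature feedback, a teacher names a feature that separates two examples (Dasgupta et al., 2018). Our bound $mk$ for $L=1$ is the planning analogue of a bound of Bar Oz et al. (2025), and Corollary 1 resembles their restart argument. Xu et al. (2025) and Li et al. (2026) give guarantees for learning from language feedback. The absence of feedback on rejected tasks is as in apple tasting (Helmbold et al., 2000).

**Set pairs.** When every $\approx_j$ is equality, Lemma 1 is the skew Bollobás theorem (Frankl, 1982) in the multipartite form of Alon (1985). The use of resultants is due to Blokhuis (1990). We add the valuation argument that permits refining relations. Step 6 is related to representative families (Monien, 1985).

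## 6 Conclusion

Generative predicate invention converges whenever the FM puts one real reason on a short list. Its worst-case cost is linear, cubic or exponential in the number of operators, according to whether conditional effects are absent, demonstrated or undemonstrated. The cubic bound comes from asking about rival outcomes as well as the intended one.

These bounds count failed plans, and the searches in steps 1 and 6 may take exponential time. The cubic bounds leave a gap polynomial in $k+L$, and we do not claim that the dependence on $r$ is optimal. We have not measured how well current FMs satisfy (A3).

## References

- A. Ajith and C. Chamzas. STRIPS-WM: Learning grounded propositional STRIPS-style world models from images. arXiv:2606.06832, 2026.
- N. Alon. An extremal problem for sets with applications to graph theory. *J. Combin. Theory A*, 1985.
- A. Athalye et al. From pixels to predicates: Learning symbolic world models via pretrained VLMs. *IEEE RA-L*, 2026.
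- O. Bar Oz, T. Lechner and S. Sabato. Discriminative feature feedback with general teacher classes. arXiv:2510.07245, 2025.
- A. Blokhuis. Solution of an extremal problem for sets using resultants of polynomials. *Combinatorica*, 1990.
- S. Chaki, E. Clarke, A. Groce and O. Strichman. Predicate abstraction with minimum predicates. *CHARME*, 2003.
- E. Clarke, O. Grumberg, S. Jha, Y. Lu and H. Veith. Counterexample-guided abstraction refinement. *CAV*, 2000.
- S. Dasgupta, A. Dey, N. Roberts and S. Sabato. Learning from discriminative feature feedback. *NeurIPS*, 2018.
- P. Frankl. An extremal problem for two families of sets. *European J. Combin.*, 1982.
- J. Gösgens, N. Jansen and H. Geffner. Learning lifted STRIPS models from action traces alone. *ICAPS*, 2025.
- D. Helmbold, N. Littlestone and P. Long. Apple tasting. *Information and Computation*, 2000.
- J. Jewett, W. Solow and S. Saisubramanian. Learning action models with conditional and quantified effects via uncertainty-guided exploration. arXiv:2608.30955, 2026.
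- B. Juba, H. Le and R. Stern. Safe learning of lifted action models. *KR*, 2021.
- G. Konidaris, L. Kaelbling and T. Lozano-Pérez. From skills to symbols. *JAIR*, 2018.
- S. Li, D. Jiang and J. Li. Constraint tree exploration for learning from language feedback. arXiv:2610.09107, 2026.
- Y. Liang et al. VisualPredicator. *ICLR*, 2025.
- B. Monien. How to find long paths efficiently. *Annals of Discrete Mathematics*, 1985.
- A. Mordoch et al. Safe learning of PDDL domains with conditional effects. arXiv:2403.15251, 2024.
- T. Silver et al. Predicate invention for bilevel planning. *AAAI*, 2023.
- W. Xu et al. Formalizing learning from language feedback with provable guarantees. arXiv:2506.10341, 2025.
- Z. Yang et al. SkillWrapper: Generative predicate invention for task-level robot planning. arXiv:2511.18203, 2025.

## Appendix A: Algorithms

**Learner for Theorem 2.** A *situation* $\sigma$ for $a$ is an initial state with a sequence of ground operators that ends in a grounding of $a$. Let $\hat\ell(\sigma)$ be the predicted value of a literal $\ell$ just before this last step.

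For each $a$, keep a log $(\sigma_1,S_1),(\sigma_2,S_2),\dots$. Group literals into classes by their predicted values on the logged situations. *Admit* $\sigma$ if one can choose $\ell_i\in S_i$ for every logged $i$ so that all $\hat\ell_i(\sigma)=1$ and the chosen literals lie in at most $k$ classes.

Search for a plan all of whose steps are admitted, and answer "impossible" if there is none. Admission depends only on the predicted values of finitely many atoms, so this is a finite planning problem. If the plan fails in situation $\sigma$, query the failed step, delete the literals with $\hat\ell(\sigma)=1$, and log $\sigma$ with the remaining list.

**Learner for Theorem 3.** Keep a frontier of hypotheses over the demonstrated operators, with no vocabulary restriction. Start with the hypothesis that has no preconditions. Plan with any frontier hypothesis that has a plan, and answer "impossible" if none does.

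After a failure under $H$, locate $(\underline a,s)$ as in step 2. Replace $H$ by the hypotheses obtained by adding one literal of $\mathrm{Ask}(\underline a,s)$ to $T_a$. Discard those with $|T_a|>k$.

## Appendix B: Proofs of the Upper Bounds

### B.1 Lemma 1

Pad each $T_j^h$ to size exactly $k$ with new elements that are equivalent only to themselves. This preserves (i) and (ii). Only finitely many elements occur. Label their $\approx_j$-classes by distinct integers, and let $c_j(\ell)$ be the label of the class of $\ell$. Put $D=dkL+1$ and
$$z_\ell=\sum_{j=1}^M c_j(\ell)\,x^{D^j}\in\mathbb Q[x].$$

Let $\nu$ be the order of vanishing at $x=0$, with $\nu(0)=\infty$. If $\ell\approx_j t$, the two are also equivalent at all earlier levels, so $\nu(z_\ell-z_t)\ge D^{j+1}$. Otherwise $\nu(z_\ell-z_t)\le D^j$. Define the $M\times M$ matrix
$$A_{ij}=\prod_{h=1}^d\ \prod_{\ell\in S_i^h}\ \prod_{t\in T_j^h}(z_\ell-z_t).$$

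*The matrix is nonsingular.* By (i), $\nu(A_{jj})\le(D-1)D^j$, and so
$$\sum_{i\le j}\nu(A_{ii})\le D^{j+1}-D<D^{j+1}.$$
By (ii), $\nu(A_{ij})\ge D^{j+1}$ for $i<j$. Let $\pi$ be a permutation other than the identity, and let $j$ be the largest index it moves. Then $\pi(j)<j$, so
$$\nu\Big(\prod_i A_{\pi(i),i}\Big)\ge D^{j+1}+\sum_{i>j}\nu(A_{ii})>\nu\Big(\prod_iA_{ii}\Big).$$
The diagonal term of $\det A$ therefore cannot cancel.

*Its rank is at most $B^d$.* The polynomial $F_j^h(Y)=\prod_{t\in T_j^h}(Y-z_t)$ is monic of degree $k$. Thus $F_j^h(z_\ell)$ is an affine function, determined by $\ell$, of its $k$ lower coefficients. It follows that $A_{ij}$ is a polynomial determined by $i$, evaluated at $d$ groups of $k$ values determined by $j$. This polynomial has degree at most $L$ in each group, so it is a combination of $B^d$ fixed monomials. Hence $M=\operatorname{rank}_{\mathbb Q(x)}A\le B^d$. ∎

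### B.2 Theorem 1

**Completeness.** Consider the start of any round. Let $T_a^\circ$ contain one representative of each synonym class of reasons for $a$ that occur in $V_a$. Then $H^\circ=(T_a^\circ)_a$ is a hypothesis, and it uses only $\top$ and real predicates. Moreover, $T_a^\circ$ meets every subset of $V_a$ that contains a reason.

We claim that $H^\circ$ obeys every rule $(p,a,S)$. Let $(\underline a,s)$ be the probe at which the rule was created.

If $p=\top$, the skill failed, so $\underline a$ did not apply. Then $S$ contains a reason and was added to $V_a$. Hence $T_a^\circ$ meets $S$.

Now suppose $p$ is a predicate used by $H^\circ$, so $p$ is real. It was predicted correctly in $s$ and incorrectly after the step, so $\underline a$ did not apply. The skill succeeded, so some rival $\underline b$ applied, and its effects differ from those of $\underline a$. Step 5 stored the pair $(S,S')$ with $S'=\mathrm{Ask}(\underline b,s)$. Let $\tau$ be its kind.

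Any two pairs of rivals of kind $\tau$ differ by a bijective renaming of objects. So all rivals of kind $\tau$ have different effects, and by (A1) they never apply together. By (A3), every stored pair of kind $\tau$ has a reason for $a$ in its first list or a reason for $b$ in its second.

The lists of adopted pairs lie in the vocabulary. Therefore $(T_a^\circ,T_b^\circ)$ covers every adopted pair of kind $\tau$. Since step 6 ran to termination, it also covers every pending pair of that kind. In particular, it covers $(S,S')$.

At the probe $(\underline b,s)\in X_b$, all of $T_b^\circ$ is true and all of $S'$ is false. So $T_b^\circ$ does not meet $S'$, and $T_a^\circ$ must meet $S$. This proves the claim.

If the task has a solution, choose a ground operator that applies at each of its steps. By Fact 1, this sequence is a plan under $H^\circ$. The learner therefore does not answer "impossible".

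**Adopted pairs.** Fix a kind. For its $j$-th adoption, take the adopted pair, the witnesses $(T,T')$, and the relation $\approx$ at that moment. These satisfy Lemma 1 with $d=2$. So each kind has at most $B^2$ adopted pairs.

**Rules.** Fix $p$ and $a$, and let $(p,a,S_j)$ be the $j$-th rule created for them. In the round that created it, let $T_j$ be the preconditions of $a$ in the hypothesis, and let $\approx_j$ be the relation just after step 3.

That hypothesis used $p$ and obeyed all earlier rules. So at planning time, $T_j$ met $S_i$ for every $i<j$. All these sets lie in $K_a$, and the round was not a split, so they still meet under $\approx_j$. At the new probe, $T_j$ is true and $S_j$ is false, so these two do not meet. Lemma 1 with $d=1$ gives at most $B$ rules for $(p,a)$.

**Total.** Consider any finite initial sequence of rounds. Let $W=\sum_a|V_a|$, and let $R$ be the number of rules. Literals enter the vocabulary only through $\top$-rules and adoptions, so
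$$W\le mLB+2L\rho B^2.$$
Since $B\ge2$ and $\rho\ge m$, we get $W+1\le3L\rho B^2$. The first entry of a rule is $\top$ or a predicate of the vocabulary, so
$$R\le(W+1)mB\le3L\rho mB^3.$$

The total number of $\approx$-classes in the sets $K_a$ never decreases, and each split increases it. So there are at most $\sum_a|K_a|\le W+LR$ splits. Every mistake is a split or creates a rule. The number of mistakes is therefore at most
$$(L+1)R+W\le6L^2\rho mB^3+3L\rho B^2\le8L^2(r+1)^r(mB)^3.\qquad∎$$

### B.3 Theorem 2

Without rivals, a step succeeds exactly when its planned ground operator applies. By Fact 1, real predicates are predicted exactly in every logged situation. The reason supplied by (A3) is thus predicted false and is not deleted. Also, synonymous reasons lie in the same class.

At a step of a true solution, choose a reason from each logged list. These are all predicted true and lie in at most $k$ classes, so the step is admitted. This proves completeness.

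Suppose the log of $a$ has $n$ entries. Let $\approx_j$ be agreement of predictions on $\sigma_1,\dots,\sigma_j$. The literals that admitted $\sigma_j$ are all predicted true there, so they still lie in at most $k$ classes of $\approx_j$. Let $T_j$ contain one of them from each class. Then $T_j$ meets every $S_i$ with $i<j$. It does not meet $S_j$, whose members are predicted false in $\sigma_j$.

Add an index $n+1$ with the same relation as index $n$. Let $S_{n+1}=\emptyset$, and let $T_{n+1}=\mathrm{Pre}_a$, which meets every logged list. Lemma 1 gives $n+1\le B$. Summing over operators proves the bound. ∎

### B.4 Theorem 3

Call a hypothesis *genuine* if each $T_a$ consists of pairwise non-synonymous reasons. The initial hypothesis is genuine.

If a genuine hypothesis fails, the located step either failed or mispredicted a real predicate. In both cases $\underline a$ did not apply, so the list contains a reason. That reason is false where all of $T_a$ is true, so it belongs to a new synonym class. Adding it gives a genuine hypothesis, which is not discarded.

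The frontier therefore always contains a genuine hypothesis, and Fact 1 gives completeness. The hypotheses generated form a tree of branching at most $L$ and depth at most $mk$. Each mistake removes one node from the frontier, and one node always remains. ∎

### B.5 Corollaries

For Corollary 1, keep $E+1$ copies of the learner. In each round, use an active copy that has a plan, and answer "impossible" if none does. Update only the copy used, and retire a copy at its $(M+1)$-st update. Evaluate predicates afresh in each round.

Some copy is never updated in a corrupted round. Its history is valid, so it stays active and is complete in uncorrupted rounds. There are at most $E(M+1)+M$ updates. Any mistake without an update occurs in one of the $E$ corrupted rounds. ∎

Corollary 2 is the standard conversion of a mistake bound. Break ties deterministically, and freeze the learner after $n=\lceil\epsilon^{-1}\ln((M+1)/\delta)\rceil$ consecutive rounds without a mistake. The learner passes through at most $M+1$ configurations, each complete and each tested on at most $n$ tasks. A configuration with failure probability above $\epsilon$ survives its test with probability at most $\delta/(M+1)$. A union bound finishes the proof. ∎

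## Appendix C: Proof of Theorem 4

### C.1 Part (a)

The scene has one object, called a key, for each $k$-subset of $[k+L]$. The static predicate $f_c(x)$ holds when $c\in x$. For $i\le m$, skill $\omega_i(x)$ has no effects and has preconditions $\{f_c(x):c\in A_i\}$, where $A_i$ is a secret key. Demonstrations use a separate scene whose single object has every feature.

The FM always lists the features that $x$ lacks. This satisfies (A3) and does not depend on the secrets.

Task $i$ is to execute $\omega_i$ on any key. Pose each task in turn until it is solved. Against a deterministic learner, let the first $B-1$ distinct keys tried with each skill fail, and let $A_i$ be the remaining key. Each failure ends a round, which gives $m(B-1)$ mistakes. A learner that never solves some task makes infinitely many.

Against a randomized learner, draw the $A_i$ independently and uniformly. Given the learner's coins and the other secrets, the keys tried with $\omega_i$ follow a fixed order until $A_i$ is reached. So each skill contributes at least $(B-1)/2$ failures in expectation. ∎

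### C.2 Two devices for parts (b) and (c)

**Blind search.** We build domains indexed by a secret $\theta\in\Theta$, with common demonstrations and a common solvable task, which is posed in every round. They will have three properties:

- In each round, the robot commits to at most one guess in $\Theta$.
- The task can be solved only in a round whose guess is $\theta$.
- Until $\theta$ is guessed, all states, flags and FM answers follow rules that do not depend on $\theta$.

For fixed coins, the guesses then follow a fixed order until $\theta$ is reached. Some $\theta$ causes at least $|\Theta|-1$ mistakes, and a uniform $\theta$ causes at least $(|\Theta|-1)/2$ in expectation. After a correct guess, the FM may answer in any way that satisfies (A3).

**Isolated demonstrations.** Each operator $a$ has an additional static, nullary precondition $\mathsf{on}_a$. All of these are true in the task scene. The demonstration of $a$ has its own scene, in which $\mathsf{on}_b$ is false for all $b\ne a$. A state consists of a scene and a valuation of all atoms, real and spurious. The state space consists of the demonstration states and the states reachable from the task's initial state.

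The $\mathsf{on}$ literals, and some others named below, are *control literals*. If a queried ground operator has a false control literal, the FM returns the first one alone. In a demonstration state with no false control literal, the queried operator will always apply, and the FM returns the empty list.

### C.3 Part (b)

**Keys.** Put $g=\lfloor(m-2)/4\rfloor$, $\kappa=k-5$ and $\lambda=L-1$. A key is a pair $(i,A)$, where $i\in[g]$ is its group and $A$ is a $\kappa$-subset of $[\kappa+\lambda]$. There are $gB'$ keys. The task scene has three copies of the key set, of three types, over which $x$, $y$ and $z$ range.

The static predicates $\mathsf{grp}_i$ and $f_c$ describe a key's group and subset. For each key $u$, the static predicate $\mathsf{other}_u(x)$ means $x\ne u$. For $u=(i^*,A)$, define
$$\mathrm{Match}_i^u(x)=\mathsf{grp}_i(x)\wedge\bigwedge_{c\in A_i}f_c(x),$$
where $A_{i^*}=A$ and $A_i=[\kappa+1]$ for $i\ne i^*$. This conjunction has at most $\kappa+2$ literals. A key $x$ satisfies it exactly when $i=i^*$ and $x=u$.

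Let $\mathrm{Miss}_i(x)$ be $\{\mathsf{grp}_i(x)\}$ if $x$ is outside group $i$. Otherwise let it be the $\lambda$ feature literals that are false of $x$. This list does not depend on $u$. It contains a violated literal of $\mathrm{Match}_i^u(x)$ whenever there is one.

**Domain.** The changing predicates form five families. The first two consist of the control predicates $\mathsf{start}$ and $\mathsf{chosen}(x,y)$. The other three are indexed by arbitrary keys $u',v',w'$. Initially:

- $\mathsf{start}$ is true, and $\mathsf{chosen}$ is everywhere false;
- $\mathsf{open}_{u'}(x)$ is true exactly when $x\ne u'$;
- $\mathsf{armed}_{u',v'}(x,y)$ is true exactly when $(x,y)\ne(u',v')$;
- every nullary predicate $\mathsf{fresh}_{w'}$ is true.

The secret is a triple of keys $(u,v,w)$. In the indexed families, only $\mathsf{open}_u$, $\mathsf{armed}_{u,v}$ and $\mathsf{fresh}_w$ are real. All static and control predicates are real. The operators are as follows, for $i\in[g]$, with the $\mathsf{on}$ literals omitted.

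| Skill | Operator | Preconditions | Add | Delete |
|---|---|---|---|---|
| Arm$(x,y,z)$ | $c_i$ | $\mathsf{start}$, $\mathrm{Match}_i^w(z)$ | $\mathsf{chosen}(x,y)$, $\mathsf{armed}_{u,v}(x,y)$ | $\mathsf{start}$, $\mathsf{fresh}_w$ |
| | $c'$ | $\mathsf{start}$, $\mathsf{other}_w(z)$ | $\mathsf{chosen}(x,y)$ | $\mathsf{start}$ |
| Turn$(x,y)$ | $a_i$ | $\mathsf{chosen}(x,y)$, $\mathrm{Match}_i^v(y)$, $\mathsf{armed}_{u,v}(x,y)$ | $\mathsf{open}_u(x)$ | $\mathsf{chosen}(x,y)$ |
| | $b_i$ | $\mathsf{chosen}(x,y)$, $\mathrm{Match}_i^u(x)$, $\mathsf{fresh}_w$ | | $\mathsf{chosen}(x,y)$ |
| | $b'$ | $\mathsf{chosen}(x,y)$, $\mathsf{other}_v(y)$ | | $\mathsf{chosen}(x,y)$ |
| Pull$(x)$ | $e_i$ | $\mathrm{Match}_i^u(x)$, $\mathsf{open}_u(x)$ | | |

There are $4g+2\le m$ operators, each with at most $\kappa+5=k$ preconditions. In the task scene, a successful Arm$(x,y,z)$ always makes $\mathsf{fresh}_z$ false, which agrees with the table when $z=w$. No other spurious atom changes. The task is to execute Pull on any key.

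We check (A1). In the task scene, each Match condition can hold for only one $i$. The operators $c_i$ and $c'$ exclude each other, as do $a_i$ and $b'$. If $a_i$ and $b_j$ both applied, then $(x,y)=(u,v)$, and both $\mathsf{armed}_{u,v}(u,v)$ and $\mathsf{fresh}_w$ would hold. But the only step that makes the first atom true makes the second false. Finally, $b_i$ and $b'$ have the same effects.

**Demonstrations.** The scene for an operator has one object of each type. Before the step, every atom is true except the other $\mathsf{on}$ atoms and the families to which the operator adds. The step makes those families entirely true. It makes the families from which the operator deletes entirely false. This is a valid demonstration for every secret.

**Wrong guesses look alike.** Arm succeeds on its first use in a round, and never again. Its arguments $(x,y,z)$ are the guess. The sequence Arm$(u,v,w)$, Turn$(u,v)$, Pull$(u)$ solves the task.

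Suppose the guess is wrong. Arm changes no $\mathsf{armed}$ atom: if $z=w$, then $(x,y)\ne(u,v)$, so the atom it adds is already true. The only Turn that can follow is Turn$(x,y)$, and it always succeeds:

- If $y\ne v$, then $b'$ applies.
- If $y=v$ and $x\ne u$, then some $a_i$ applies, and the atom $\mathsf{open}_u(x)$ that it adds is already true.
- If $(x,y)=(u,v)$, then $z\ne w$, so some $b_i$ applies.

In each case only $\mathsf{chosen}(x,y)$ changes. The atom $\mathsf{open}_u(u)$ stays false, so every Pull fails. States and flags are therefore independent of the secret.

**FM answers.** In the task scene, before a correct guess and when no control literal is false, the FM answers as follows. In the row for $b_i$, the key $z$ is the one used by Arm in that state's round.

| Query | List |
|---|---|
| $c_i(x,y,z)$ | $\mathrm{Miss}_i(z)$ |
| $c'(x,y,z)$ | $\mathsf{other}_z(z)$ |
| $a_i(x,y)$ | $\mathrm{Miss}_i(y)$ and $\mathsf{armed}_{x,y}(x,y)$ |
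| $b_i(x,y)$ | $\mathrm{Miss}_i(x)$ and $\mathsf{fresh}_z$ |
| $b'(x,y)$ | $\mathsf{other}_y(y)$ |
| $e_i(x)$ | $\mathrm{Miss}_i(x)$ and $\mathsf{open}_x(x)$ |

Subscripts name specific predicates, and arguments are read as the operator's parameters. Each list has at most $L$ literals, all false at the query and true in the demonstration. None depends on the secret.

A violated Match condition is covered by Miss. Any other violated precondition is the additional listed literal. Indeed, an $\mathsf{other}$, $\mathsf{armed}$ or $\mathsf{open}$ atom is false only when its subscript equals its argument, and $\mathsf{fresh}_w$ is false only when $z=w$. So (A3) holds, and blind search with $|\Theta|=(gB')^3$ proves (b). ∎

### C.4 Part (c)

**Domain.** Let $n=\lfloor(m+1)/6\rfloor$, and assume $n\ge1$. The secret is $w\in\{0,1\}^n$, with prefixes $w_{\le d}$. All predicates are nullary. The control predicates are the $\mathsf{on}$ predicates, a clock $t_0,\dots,t_{2n}$, and flags $\mathsf{bit}_{d,b}$. They are all real.

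There is also a predicate $q_u$ for each binary string $u$ with $1\le|u|\le n$. It is real exactly when $u$ is a prefix of $w$. Initially only $t_0$ and the $\mathsf{on}$ predicates hold. For $d\in[n]$ and $b\in\{0,1\}$, the skills are:

- Dial$_{d,b}$ requires $t_{d-1}$ and replaces it by $t_d$. It sets $\mathsf{bit}_{d,b}$ and every $q_u$ with $|u|>d$ and $u_d\ne b$.
- Relay$_{d,b}$ requires $t_{2n-d}$ and $\mathsf{bit}_{d,b}$, and advances the clock. Its *main* operator also requires $q_{w_{\le d+1}}$ if $d<n$, and adds $q_{w_{\le d}}$ if $b=w_d$. For $d<n$, its *idle* operator requires $\neg q_{w_{\le d+1}}$ and only advances the clock. In the task scene, Relay changes no spurious predicate.
- Goal requires $t_{2n}$ and $q_{w_{\le1}}$, and has no effects.

There are $6n-1\le m$ operators, each with at most four preconditions, and rivals exclude each other. The task is to execute Goal.

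**Demonstrations.** All operators except the idle ones are demonstrated. Each demonstration starts with the operator's control literals true. For Relay$_{d,b}$, all $q_u$ with $|u|=d+1$ are also true, and for Goal, $q_0$ and $q_1$ are also true. All other atoms start false.

Dial and Goal act as described above. The demonstration of Relay$_{d,b}$ advances the clock and sets all $q_u$ with $|u|=d$ and $u_d=b$. These demonstrations are valid for every $w$.

**Wrong guesses look alike.** The guess is the dialed string $v$. After dialing, the false $q$ predicates are exactly $q_{v_{\le d}0}$ and $q_{v_{\le d}1}$ for $0\le d<n$. If $v=w$, the main operators set $q_{w_{\le n}},\dots,q_{w_{\le1}}$ in turn, and Goal succeeds. So the demonstrated operators solve the task.

Otherwise, let $e$ be the first index with $v_e\ne w_e$. The relays run in the order $d=n,\dots,1$, and all of them succeed.

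- For $d>e$, the predicate $q_{w_{\le d}}$ is already true.
- For $d=e$, it is false, and Relay$_{e,v_e}$ does not add it.
- For $d<e$, downward induction shows that the idle operator applies, so $q_{w_{\le d}}$ stays false.

Thus no $q$ predicate changes after dialing, and Goal fails.

**FM answers.** Before a correct guess, suppose a query in the task scene has no false control literal. For Dial and Relay$_{n,b}$, the operator applies, and the FM returns the empty list. For the main operator of Relay$_{d,b}$ with $d<n$, it returns $\{q_{v_{\le d}0},q_{v_{\le d}1}\}$. For Goal, it returns the same list with $d=0$.

These are the only false predicates of length $d+1$, so the list contains the violated precondition whenever there is one. Both are true in the demonstration, and the list does not depend on $w$. Blind search with $|\Theta|=2^n$ proves (c). ∎
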